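# Confounded Everywhere, Shifted Once: Identifying Causal Graphs from a Single Operational Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

When hidden common causes are unrestricted, one observational distribution says nothing about causal structure. We show that one further regime can reveal the whole graph. We study additive noise models with any number of variables, nonlinear analytic mechanisms, and arbitrarily dependent noises. The second regime adds an unknown constant vector to the noise. For every continuous noise density with a strict local maximum, almost every shift identifies all ancestral relations and the counterfactual map between the regimes. With full support and an explicit linear-independence condition on the mechanisms, it also identifies every edge. If only some variables are shifted, even a single one, the graph downstream of them is identified under a generic condition on the noise. These conclusions hold against all competing additive noise models with continuous mechanisms. The main proof shows that a wrong causal order forces a mechanism to satisfy a mean-value equation whose only admissible solutions are affine. We also give a kernel estimator with finite-sample guarantees, and examples showing that the exceptional shifts and the conditions on the mechanisms' slopes cannot simply be dropped.

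## 1 Introduction

Can one departure from normal operation reveal a causal graph when any of its variables may share hidden causes? A monitored system often supplies only an in-control (IC) regime and one out-of-control (OOC) regime. Anonymous (2027) asked how much causal information this single contrast contains. Their Kernel Residual Displacement (KRD) method orients a pair of variables when one of two independent noises undergoes a mean shift, provided that both residuals of the reverse model change in distribution. Larger graphs are left open there, and confounding is examined only empirically.

Confounding changes the problem substantially. With independent noises, a nonlinear additive noise model is usually identifiable before any shift occurs (Hoyer et al., 2008; Peters et al., 2014). With dependent noises, every acyclic system of mechanisms fits the IC distribution exactly. Regression no longer recovers the mechanisms, and the conditional law of an effect can change even when only its cause is shifted. If the shift may act on every variable, the regime label is not a valid instrument either. All information about the graph must then come from the contrast.

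We make three contributions. First, we determine what the contrast contains: outside a null set of shifts, a model fits both regimes exactly when it has the true counterfactual map between them, and the causal order is identified (Theorem 1). Neither the noise law nor the mechanisms need to be generic for this result. Second, we recover the individual edges (Theorem 2), including those downstream of a single shifted variable (Theorem 3). Two regimes is the smallest number for which such results are possible. Third, we extend the residual displacement score to confounded graphs and prove a finite-sample guarantee (Theorem 4).

## 2 Related Works

**Single-context methods** identify additive noise models through independence of the noises (Hoyer et al., 2008; Peters et al., 2014; Bühlmann et al., 2014), or through a restricted form of confounding (Janzing et al., 2009). Our nonlinearity condition follows that of Peters et al. (2014).

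**Cross-context methods** give the closest guarantees. Montagna (2025) and Montagna & Locatello (2026) identify a graph from three environments. Their mechanisms may be non-additive, but their noises must be independent. Montagna (2025) compares environments at a mode of the density, an idea that we also use. With hidden confounding, BACKSHIFT identifies linear, possibly cyclic, models from at least three environments (Rothenhäusler et al., 2015). Li (2026) studies confounded linear models under targeted covariance changes, where recovering the whole graph takes at least $d-1$ targets for $d$ variables. For nonlinear additive models with correlated Gaussian noise and bounded degree, Elahi et al. (2024) use polylogarithmically many hard interventions with known targets, building on Kocaoglu et al. (2017).

**Two-context methods with known causal roles** identify effects under confounding from a binary instrument (Torgovitsky, 2015; D'Haultfœuille & Février, 2015) or from two environments (Schur et al., 2026). The first two papers iterate a transport map between regimes, as our proof of Theorem 2 does. Given the causal order, uniqueness of a triangular transport is classical (Rosenblatt, 1952; Knothe, 1957). The main difficulty here is that the order is unknown.

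## 3 Problem Formulation

Let $V=\{1,\dots,d\}$. A *model* consists of a directed acyclic graph (DAG) $G$ on $V$, continuous mechanisms $f_i$, a probability law $Q$ on $\mathbb R^d$, and a shift $\delta\in\mathbb R^d$. In regime $e\in\{0,1\}$, denoting IC and OOC,

$$x_i=f_i(x_{\mathrm{pa}(i)})+\eta_i+e\,\delta_i,\qquad \eta\sim Q. \tag{1}$$

The coordinates of $\eta$ may be dependent. For example, each may be a nonlinear function of any number of shared hidden variables. We observe the two laws $P_0,P_1$ of $x$, with no pairing of units. All of $G,f,Q,\delta$ are unknown.

Write $H(x)=x-f(x)$ and $F=H^{-1}$, so that $x=F(\eta+e\delta)$. The *counterfactual map*

$$T(x)=F(H(x)+\delta)$$

gives the value that an IC unit would have taken out of control. It pushes $P_0$ to $P_1$, which we write as $T_\#P_0=P_1$.

A second model, marked by primes, is *compatible* if it generates the same $P_0,P_1$. A DAG is compatible if some model on it is. Since $Q'$ must equal $H'_\#P_0$,

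$$(G',f',\delta')\text{ extends to a compatible model}\iff T'_\#P_0=P_1. \tag{2}$$

A mechanism may ignore some of its arguments, so every DAG containing $G$ is compatible. Identifying $G$ therefore means showing that it is the least compatible DAG.

The following assumptions concern only the true model. A *peak* of a density is a strict local maximum.

**Assumption 1 (Noise and regularity).** *$Q$ has a continuous density $q$ with at least one peak, and each $f_i$ is real-analytic on its whole domain.*

**Assumption 2 (Nonlinearity).** *If the edge $j\to i$ is the only directed path from $j$ to $i$, then $\partial_j^2f_i\not\equiv0$.*

No moments, independence relations, or faithfulness are required. Analytic mechanisms include polynomials, Gaussian-kernel expansions, and neural networks with tanh or softplus activations.

## 4 Method

### 4.1 Local Distribution Changes across IC and OOC

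Every compatible model must match the peaks of $P_0$ with those of $P_1$. We use the shape of the density around a peak to test a proposed order.

For a peak $a$ and a level $t<q(a)$, let $K(a,t)$ be the connected component of $\{q>t\}$ containing $a$. These open sets shrink to $a$ as $t\uparrow q(a)$, because $q<q(a)$ on every sufficiently small sphere around $a$. There are countably many peaks, because each is the unique maximizer of $q$ on some ball with rational center and radius.

Fix a peak $m$ and a level $t$ for which $K(m,t)$ is bounded. Let $\mathcal P$ be the set of peaks $a$ with $q(a)>t$ and $K(a,t)$ bounded. Call $A\subseteq V$ *ancestral* if it contains the parents in $G$ of all its members. For ancestral $A$, $i\notin A$ and $a\in\mathcal P$, let $Z$ be uniform on the slice $\{\eta\in K(a,t):\eta_A=a_A\}$. Define

$$\Psi_{A,i}(a,\delta)=\big(\mathbb E[Y],\ \mathbb E[Y^2]\big),\qquad Y=F_i(Z+\delta)-F_i(a+\delta).$$

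These two moments describe how $x_i$ spreads around a peak when $x_A$ is held fixed.

**Lemma 1 (Local moments under a compatible order).** *Let Assumption 1 hold and let $A$ be ancestral. Suppose that a topological order of a compatible DAG begins with the elements of $A$, followed by $i$. Then $\Psi_{A,i}(m,\delta)=\Psi_{A,i}(a,0)$ for some $a\in\mathcal P$.*

**Lemma 2 (Local moments under a wrong order).** *Let Assumptions 1–2 hold and let $A$ be ancestral. If $i\notin A$ has a parent outside $A$, then $\delta\mapsto\Psi_{A,i}(m,\delta)$ is analytic and nonconstant.*

A wrong order can therefore survive only if a nonconstant analytic function of $\delta$ takes one of countably many prescribed values.

### 4.2 Population Identification

**Theorem 1 (Causal order and counterfactuals from one shift).** *Let $(G,f,Q)$ satisfy Assumptions 1–2. There is a Lebesgue-null set $\mathcal N\subset\mathbb R^d$ such that the following hold for every $\delta\notin\mathcal N$.*

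1. *Every topological order of every compatible DAG is a topological order of $G$. Hence $j$ is an ancestor of $i$ in $G$ if and only if it is one in every compatible DAG.*
2. *A triple $(G',f',\delta')$ extends to a compatible model if and only if $T'=T$ on the support of $P_0$.*

*Membership in $\mathcal N$ does not depend on the coordinates of $\delta$ at childless nodes. For the graph $1\to2$, only countably many values of $\delta_1$ are excluded.*

In particular, a shift drawn from any density, independently of the system, succeeds with probability one.

To separate direct edges from indirect paths, the children of a node must respond to it in distinguishable ways. For $S\subseteq V$, let $\mathbb R^S$ denote the vectors supported on $S$. Say that $j$ is *resolved by $S$* if, for some $\eta^\circ\in\mathbb R^d$ and $b\in\mathbb R^S$, the functions

$$s\mapsto1,\qquad s\mapsto(\partial_jf_i)\big(F(\eta^\circ+sb)\big)\quad(i\in\mathrm{ch}(j))$$

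are linearly independent. Here $\mathrm{ch}(j)$ is the set of children of $j$.

For mechanisms of the form $f_i=\sum_jf_{ij}(x_j)$, node $j$ is resolved by $S$ whenever $F_j$ depends on $\eta_S$ and the second derivatives of the $f_{ij}$, $i\in\mathrm{ch}(j)$, are linearly independent.

**Theorem 2 (The whole graph from one shift).** *Let Assumptions 1–2 hold, let $q>0$ everywhere, and let every node be resolved by $V$. For almost every $\delta$, a DAG is compatible if and only if it contains $G$.*

### 4.3 Localized Shifts

An operational fault may reach only a few noises. Let $S\neq\emptyset$ be the set of shifted nodes, which the observer need not know. Let $S^+$ consist of $S$ and its descendants. A peak $m$ has *shape* $\Sigma\succ0$ if $q$ is $C^2$ near $m$ and $\nabla^2q(m)=-\Sigma^{-1}$.

**Theorem 3 (Identification downstream of a localized shift).** *Let $f$ be analytic. There is a null set $\mathcal Z$ of pairs $(m,\Sigma)$, depending only on $f$ and $S$, with the following property. Suppose that $q$ is continuous and positive, and has a peak $m$ of shape $\Sigma$ with $(m,\Sigma)\notin\mathcal Z$. Then, for almost every $\delta\in\mathbb R^S$:*

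1. *Every compatible model has $T'=T$.*
2. *If every node of $S^+$ is resolved by $S$, then an edge within $S^+$ belongs to $G$ if and only if it belongs to every compatible DAG.*

Under these conditions, if one node is an ancestor of all the others, shifting that node alone identifies the whole graph.

No edge into $V\setminus S^+$ can be identified. Indeed, $T$ fixes those coordinates, so replacing their mechanisms by zero leaves $T$ unchanged.

### 4.4 Finite-Sample Identification

KRD compares marginal distributions of regression residuals. Under confounding, we instead compare joint residual distributions and fit the mechanisms to the contrast itself.

Let $\Theta$ be a class of pairs $\theta=(f',\delta')$ that contains the true pair, with each $f'$ continuous and respecting some DAG. Let $w\ge1$ be a weight with $\int w\,dP_e\le M$ for $e=0,1$. Assume that $\Theta$ is compact for the metric

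$$\sup_x\frac{\|f'(x)-\tilde f(x)\|}{w(x)}+\|\delta'-\tilde\delta\|,$$

and let $N_\varepsilon$ be the size of an $\varepsilon$-net in $\Theta$.

Let $D(\theta)$ be the maximum mean discrepancy (Gretton et al., 2012) between the law of $H'(x)+\delta'$ under $P_0$ and the law of $H'(x)$ under $P_1$. We use the kernel $\exp(-\|z-z'\|^2/2\lambda^2)$. Define

$$\tau(G')=\inf\{D(\theta):\theta\in\Theta,\ f'\text{ respects }G'\},\qquad \tau_*=\min_{G'\not\supseteq G}\tau(G'),$$

where an infimum over an empty set is $\infty$. Let $\widehat D$ and $\widehat\tau$ be the plug-in versions from $n_e$ i.i.d. observations in regime $e$. For $\gamma\in(0,1)$, put

$$E=\frac{4\varepsilon M}{\lambda}+\big(1+2\sqrt{2L}\big)\Big(\frac1{\sqrt{n_0}}+\frac1{\sqrt{n_1}}\Big),\qquad L=\log\frac{2(N_\varepsilon+1)}{\gamma}.$$

The estimate $\widehat G$ consists of the edges common to all DAGs with $\widehat\tau\le E$. It is empty if there is no such DAG.

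**Theorem 4 (Finite-sample identification).** *Under model (1), with probability at least $1-\gamma$, we have $\widehat G\subseteq G$, with equality whenever $\tau_*>2E$. Under the conditions of Theorem 2, $\tau_*>0$ for almost every $\delta$.*

Protection against false edges needs neither Assumptions 1–2 nor a favorable shift. For a Lipschitz family with $p$ bounded parameters and $n=\min(n_0,n_1)$, taking $\varepsilon=1/n$ gives $E=O\big(\sqrt{(p\log n+\log(1/\gamma))/n}\big)$.

### 4.5 Explicit Exceptional Shifts for Two Variables

For a pair of variables, the possible failures can be located explicitly, without analyticity.

**Corollary 1 (Bivariate criterion).** *Let $G$ be $1\to2$, and let $f_2$ be $C^1$ with derivative $\beta$. Let $q$ be continuous with exactly one peak $m$, of shape $\Sigma$. If the graph $2\to1$ is compatible, then*

$$\beta(m_1+\delta_1)=\beta(m_1)\qquad\text{or}\qquad\beta(m_1+\delta_1)+\beta(m_1)=-2\Sigma_{12}/\Sigma_{11}.$$

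*If $f_2$ is strictly convex or strictly concave, at most one nonzero value of $\delta_1$ fails to identify the direction.*

## 5 Examples

**Nonlinearity is needed.** If $f$ is affine, then $T$ is a translation and the empty graph is compatible. The same happens for any $f$ when only childless nodes are shifted. The linear Gaussian guarantee for KRD therefore cannot survive unrestricted confounding.

**Exceptional shifts exist.** Take $1\to2$ with $f_2(x_1)=x_1^2$ and $\delta=(1,0)$. Choose $Q=H_\#P_0$, where

$$P_0=\mathsf N\left(0,\begin{pmatrix}1&-1\\-1&2\end{pmatrix}\right).$$

Assumptions 1–2 hold, and $T(x)=(x_1+1,\ x_2+2x_1+1)$. The reverse model with mechanism $x_2(x_2+1)/2$ and shift $(0,1)$ has $T'(x)=(x_1+x_2+1,\ x_2+1)$. Both maps send $P_0$ to the Gaussian law with mean $(1,1)$, variances $1$ and $2$, and covariance $1$. This realizes the second case of Corollary 1.

**Resolution cannot be dropped.** Take $f_2=x_1^2$ and $f_3=x_1^2+x_2^2$. Assumption 2 holds, but node 1 is not resolved. Since

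$$x_3=x_2+x_2^2+(\eta_3-\eta_2)+e(\delta_3-\delta_2),$$

the chain $1\to2\to3$ is compatible for every shift, although it omits the edge $1\to3$.

**Marginal shapes can be uninformative for every shift.** One might try to recognize the cause as the variable whose marginal is merely translated. Let $W_1,W_2$ be independent positive variables with Laplace transform $e^{-\sqrt s}$. Set

$$\eta=\big(\log(W_1/W_2),\ \log W_2\big),\qquad f_2(x_1)=\log(1+e^{x_1}).$$

Under the shift $(\delta_1,0)$,

$$x_2=\log(e^{\delta_1}W_1+W_2)\overset d=\log W_1+2\log(1+e^{\delta_1/2}).$$

Both marginals are thus exact translates for every $\delta_1$. Theorem 1 still applies, because $\log W_k$ has density proportional to $\exp(-s/2-e^{-s}/4)$, so $q$ has a peak.

## 6 Conclusion

In nonlinear additive noise models with dependent noises, one mean shift typically reveals exactly the counterfactual map between the two regimes. It determines the ancestral relations and, under a further explicit condition, the whole graph.

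The results rely on additive noise whose joint law is unchanged apart from the shift. We have not removed analyticity from the multivariate theorems or treated densities without a peak. The margin $\tau_*$ depends on the model, and we do not claim that the estimator is computationally efficient.

## References

Anonymous. The system is out of control, but causality isn't: Leveraging operational shifts for bivariate causal discovery. Submission to ICLR, 2027.

P. Bühlmann, J. Peters, and J. Ernest. CAM: Causal additive models, high-dimensional order search and penalized regression. *Annals of Statistics*, 42, 2014.

G. Choquet and J. Deny. Sur l'équation de convolution $\mu=\mu*\sigma$. *C. R. Acad. Sci. Paris*, 250, 1960.

X. D'Haultfœuille and P. Février. Identification of nonseparable triangular models with discrete instruments. *Econometrica*, 83, 2015.

M. Q. Elahi, M. Ghasemi, and M. Kocaoglu. Identification of average causal effects in confounded additive noise models. arXiv:2407.10014, 2024.

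A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf, and A. Smola. A kernel two-sample test. *JMLR*, 13, 2012.

P. Hoyer, D. Janzing, J. Mooij, J. Peters, and B. Schölkopf. Nonlinear causal discovery with additive noise models. *NeurIPS*, 2008.

D. Janzing, J. Peters, J. Mooij, and B. Schölkopf. Identifying confounders using additive noise models. *UAI*, 2009.

H. Knothe. Contributions to the theory of convex bodies. *Michigan Mathematical Journal*, 4, 1957.

M. Kocaoglu, K. Shanmugam, and E. Bareinboim. Experimental design for learning causal graphs with latent variables. *NeurIPS*, 2017.

P. Li. Common-DAG support from targeted covariance changes under confounding. arXiv:2611.15052, 2026.

F. Montagna. On the identifiability of causal graphs with the invariance principle. arXiv:2510.13583, 2025.

F. Montagna and F. Locatello. Causal learning with the invariance principle. arXiv:2605.13589, 2026.

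J. Peters, J. Mooij, D. Janzing, and B. Schölkopf. Causal discovery with continuous additive noise models. *JMLR*, 15, 2014.

M. Rosenblatt. Remarks on a multivariate transformation. *Annals of Mathematical Statistics*, 23, 1952.

D. Rothenhäusler, C. Heinze, J. Peters, and N. Meinshausen. BACKSHIFT: Learning causal cyclic graphs from unknown shift interventions. *NeurIPS*, 2015.

F. Schur, L. Kühne, J. von Kügelgen, and J. Peters. Outstrumental variable regression. arXiv:2611.00266, 2026.

A. Torgovitsky. Identification of nonseparable models using instruments with small support. *Econometrica*, 83, 2015.

## A Proofs of the Main Results

We use three classical facts.

- A real-analytic function on a connected open set, if not identically zero, has a null zero set. In one dimension the zero set is countable.
- Linearly independent analytic functions on $\mathbb R$ have a Wronskian that is not identically zero.
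- Let $\mu$ be a probability law on $\mathbb R^n$. If $v$ is bounded and continuous, and $v(x)=\int v(x+z)\,\mu(dz)$ for all $x$, then every point of the support of $\mu$ is a period of $v$ (Choquet & Deny, 1960).

### A.1 Proofs for Section 4.1

Call $\Phi:\mathbb R^d\to\mathbb R^d$ *unit-triangular* for an order of $V$ if each $\Phi_i(x)-x_i$ is a continuous function of the coordinates preceding $i$. For a fixed order, these maps form a group of homeomorphisms. By Fubini's theorem they preserve Lebesgue measure. If $A$ is an initial segment of the order, they also map each slice $\{x_A=\text{const}\}$ onto another such slice and preserve Lebesgue measure on it. The maps $H,F,T$ are unit-triangular for every topological order of $G$.

**Lemma 3 (Comparison of two models).** *Let $q$ be continuous and let a compatible model be given.*

*(a) The homeomorphism $R=H\circ T^{-1}\circ T'\circ F$ satisfies*

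$$q\circ R=q,\qquad T'(F(\eta))=F(R(\eta)+\delta). \tag{3}$$

*It permutes the peaks, and $R(K(a,s))=K(R(a),s)$ for every peak $a$ and $s<q(a)$.*

*(b) If $T$ and $T'$ are unit-triangular for a common order, then $T'=T$ on the support of $P_0$.*

*Proof.* (a) The map $T^{-1}\circ T'$ preserves $P_0$, so $R$ preserves $Q$. It also preserves Lebesgue measure. Hence $q\circ R=q$ almost everywhere, and everywhere by continuity. The second identity follows from $T(F(\eta))=F(\eta+\delta)$. A homeomorphism preserving $q$ preserves its strict local maxima and the components of its superlevel sets.

(b) The map $\Phi=T^{-1}\circ T'$ is unit-triangular and preserves $P_0$. Suppose that it fixes the coordinates preceding $i$ almost surely. Then the conditional law of $x_i$ given those coordinates is almost surely invariant under translation by $\Phi_i(x)-x_i$. No probability law on $\mathbb R$ is invariant under a nonzero translation, so $\Phi_i(x)=x_i$ almost surely. Induction and continuity finish the proof. ∎

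*Proof of Lemma 1.* Since $A$ is ancestral, some topological order of $G$ begins with $A$. Thus each of the four factors of $R$ is unit-triangular for an order beginning with $A$. Consequently $R$ maps slices $\{\eta_A=\text{const}\}$ onto such slices and preserves their Lebesgue measure.

Let $a=R^{-1}(m)$. By Lemma 3, $K(a,t)=R^{-1}(K(m,t))$. This set is bounded, so $a\in\mathcal P$. If $Z$ is uniform on the slice of $K(a,t)$ through $a$, then $R(Z)$ is uniform on the slice of $K(m,t)$ through $m$.

On the first slice, $F_A$ is constant because $A$ is ancestral. Also, $T'_i(x)-x_i$ depends only on $x_A$. Subtracting the $i$th coordinate of (3) at $a$ from that at $Z$ therefore gives

$$F_i(Z)-F_i(a)=F_i(R(Z)+\delta)-F_i(m+\delta).$$

Taking first and second moments proves the claim. ∎

**Lemma 4 (Rigidity).** *Let $u:\mathbb R^n\to\mathbb R$ be continuous, and let $\mu$ be uniform on a bounded open set $W$ containing $0$. If*

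$$\int\big(u(x+z)-u(x)\big)^k\mu(dz)=c_k\qquad(k=1,2)$$

*for all $x$, then $u$ is affine.*

*Proof.* Choose $r>0$ such that the ball $B(0,2r)$ lies in $W$. For $\|h\|<r$, put $v_h(x)=u(x+h)-u(x)$. If $y\in B(x,r)$, then both $y-x$ and $y-x-h$ lie in $W$, and

$$v_h(x)^2\le2\big(u(y)-u(x)\big)^2+2\big(u(y)-u(x+h)\big)^2.$$

Integrating over $y\in B(x,r)$ gives $v_h(x)^2\le4c_2\operatorname{vol}(W)/\operatorname{vol}(B(0,r))$. So $v_h$ is bounded.

Subtracting the $k=1$ identity at $x$ from that at $x+h$ gives $v_h(x)=\int v_h(x+z)\,\mu(dz)$. The support of $\mu$ contains a neighborhood of $0$, so $v_h$ is constant by the Choquet–Deny theorem. By telescoping, $u(x+h)-u(x)$ is independent of $x$ for every $h\in\mathbb R^n$. Thus $u-u(0)$ is additive and continuous, hence linear. ∎

*Proof of Lemma 2.* The map $F$ is analytic and $Z$ has bounded support, so $\Psi_{A,i}(m,\cdot)$ is analytic. Suppose that it is constant, and let $C=V\setminus A$.

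Fix $\delta_A$. Apply Lemma 4 to $u=F_i(m_A+\delta_A,\cdot)$, with $\mu$ the law of $Z_C-m_C$ and with $x=m_C+\delta_C$ ranging over $\mathbb R^{|C|}$. Since $\delta_A$ is arbitrary, $F_i$ is affine in $\eta_C$ for every value of $\eta_A$.

Let $j$ be the last parent of $i$ in $C$, in some topological order of $G$. The descendants of $j$ lie in $C$ and come after $j$, so none is a parent of $i$. Hence $j\to i$ is the only directed path from $j$ to $i$. Varying $\eta_j$ moves $x_j$ at unit rate and moves no other parent of $i$. Therefore $\partial_j^2F_i=(\partial_j^2f_i)\circ F$. By Assumption 2 this is not identically zero, a contradiction. ∎

### A.2 Proofs for Section 4.2

*Proof of Theorem 1.* Let $\mathcal N$ be the union of the sets

$$\{\delta:\Psi_{A,i}(m,\delta)=\Psi_{A,i}(a,0)\}$$

over all $a\in\mathcal P$, all ancestral $A$, and all $i\notin A$ with a parent outside $A$. By Lemma 2, this is a countable union of null sets.

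Write $\mathbf e_l$ for the $l$th coordinate vector. If $l$ is childless, then $F(\eta+s\mathbf e_l)=F(\eta)+s\mathbf e_l$, so $\Psi_{A,i}$ does not depend on $\delta_l$. For $1\to2$, each set above therefore excludes only countably many values of $\delta_1$.

Let $\delta\notin\mathcal N$ and let $\sigma$ be a topological order of a compatible DAG $G'$. We show by induction that each initial segment $A$ of $\sigma$ is ancestral in $G$. This holds for $A=\emptyset$. Suppose it holds for $A$, and let $i$ be the next node. If $i$ had a parent outside $A$, Lemma 1 would give $\delta\in\mathcal N$. So $A\cup\{i\}$ is ancestral. Thus $\sigma$ is a topological order of $G$.

If $j\ne i$ is not an ancestor of $i$ in $G'$, some topological order of $G'$ puts $i$ before $j$. Then $j$ is not an ancestor of $i$ in $G$ either. Since $G$ itself is compatible, part 1 follows.

For part 2, the maps $T$ and $T'$ are both unit-triangular for $\sigma$, so Lemma 3(b) gives necessity. Equation (2) gives sufficiency. ∎

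**Lemma 5 (Edges from the counterfactual map).** *Let $f$ be analytic and let every node of $S^+$ be resolved by $S$. For almost every $\delta\in\mathbb R^S$, every model with $T'=T$ on $\mathbb R^d$ contains all edges of $G$ within $S^+$.*

*Proof.* We first specify the excluded shifts. For $j\in S^+$, let $C=\{j\}\cup\mathrm{ch}(j)$ and $r=|\mathrm{ch}(j)|$. Put

$$v(\eta)=(\partial_jH_C)(F(\eta))=\Big(1,\ \big(-(\partial_jf_l)(F(\eta))\big)_{l\in\mathrm{ch}(j)}\Big).$$

Since $j$ is resolved, there are $\eta^*\in\mathbb R^d$ and $b\in\mathbb R^S$ such that the components of $s\mapsto v(\eta^*+sb)$ have Wronskian $\omega\neq0$ at $s=0$. Define

$$\Delta_j(\delta)=\det\big[v(\eta^*),\ v(\eta^*+\delta),\ \dots,\ v(\eta^*+r\delta)\big].$$

Replacing the columns by successive forward differences gives $\Delta_j(sb)=s^{r(r+1)/2}(\omega+o(1))$ as $s\to0$. Hence the analytic function $\Delta_j$ is nonzero almost everywhere on $\mathbb R^S$. Fix $\delta$ such that $\Delta_j(\delta)\ne0$ for all $j\in S^+$.

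Suppose that $T'=T$ but $G'$ omits an edge $j\to i$ of $G$ within $S^+$. Choose such an edge with $j$ as late as possible in a topological order of $G$. Let $U=H'_i\circ F$. Since $H'\circ T=H'+\delta'$,

$$U(\eta+\delta)=U(\eta)+\delta'_i. \tag{4}$$

By the choice of $j$, every descendant of $i$ in $G$ is also its descendant in $G'$, and so is not its parent in $G'$. Varying $\eta_i$ moves only $x_i$ and these descendants. Thus

$$U(\eta+s\mathbf e_i)=U(\eta)+s. \tag{5}$$

For $n=0,\dots,r$, define

$$\phi^n_s(\eta)=H\big(F(\eta+n\delta)+s\mathbf e_j\big)-n\delta.$$

The function $H'_i$ does not depend on $x_j$. Together with (4), this gives

$$U(\phi_s^n(\eta))=H'_i\big(F(\eta+n\delta)+s\mathbf e_j\big)-n\delta'_i=U(\eta+n\delta)-n\delta_i'=U(\eta).$$

Each $\phi^n_s$ changes only the coordinates in $C$. At $s=0$ it is the identity, with velocity $v(\eta+n\delta)$ in those coordinates. The smooth map

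$$(s_0,\dots,s_r)\mapsto\phi^0_{s_0}\circ\cdots\circ\phi^r_{s_r}(\eta^*)$$

therefore takes values in $\eta^*+\mathbb R^C$ and has Jacobian determinant $\Delta_j(\delta)\neq0$ at the origin. By the inverse function theorem, its image contains a neighborhood of $\eta^*$ in $\eta^*+\mathbb R^C$. The function $U$ is constant on this image. Since $i\in C$, this contradicts (5). ∎

*Proof of Theorem 2.* Since $q>0$, the support of $P_0$ is $\mathbb R^d$. For almost every $\delta$, Theorem 1 gives $T'=T$ for every compatible model, and Lemma 5 with $S=V$ gives $G\subseteq G'$. Conversely, the true model is a model on every DAG containing $G$. ∎

### A.3 Proofs for Section 4.3

Let $J$ be the Jacobian matrix of $F$, and let $J_A$ consist of its rows in $A$. Put

$$\Gamma_A(\eta,\Sigma)=\det\big(J_A(\eta)\,\Sigma\,J_A(\eta)^\top\big).$$

**Lemma 6 (Projected volumes).** *Let $f$ be $C^1$, and let $q$ be continuous with a peak $m$ of shape $\Sigma$. For each nonempty $A$, there are numbers $c_A(a)\in[0,\infty]$, indexed by the peaks and independent of $\delta$, with $c_A(m)=\Gamma_A(m,\Sigma)$ and the following property. If $A$ is an initial segment of a topological order of a compatible DAG, then $\Gamma_A(m+\delta,\Sigma)=c_A(a)$ for some peak $a$.*

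*Proof.* Let $\kappa$ be the volume of the unit ball in $\mathbb R^{|A|}$. Define

$$\Omega(a,\delta)=\limsup_{s\downarrow0}\frac{\big[\operatorname{vol}F_A\big(K(a,q(a)-s)+\delta\big)\big]^2}{\kappa^2(2s)^{|A|}},\qquad c_A(a)=\Omega(a,0).$$

By Taylor's theorem, $K(m,q(m)-s)$ lies between two ellipsoids $m+(1\pm o(1))\sqrt{2s}\,\Sigma^{1/2}B(0,1)$. Since $F$ is a $C^1$ diffeomorphism, its image under $\eta\mapsto F(\eta+\delta)$ lies between two ellipsoids

$$F(m+\delta)+(1\pm o(1))\sqrt{2s}\,J(m+\delta)\Sigma^{1/2}B(0,1).$$

Projecting onto $A$ gives $\Omega(m,\delta)=\Gamma_A(m+\delta,\Sigma)$.

Let $a=R^{-1}(m)$. By Lemma 3, $q(a)=q(m)$, and $T'$ maps $F(K(a,q(a)-s))$ onto $F(K(m,q(m)-s)+\delta)$. Since $A$ is an initial segment, $T'_A$ is a volume-preserving bijection of $x_A$. The projections of these two sets onto $A$ thus have equal volume, so $\Omega(m,\delta)=\Omega(a,0)$. ∎

*Proof of Theorem 3.* Call a nonempty set $A$ *closed* if $T_A$ depends only on $x_A$ for every $\delta\in\mathbb R^S$. We first show that $A$ is closed whenever

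$$\Gamma_A(\eta+\delta,\Sigma)=\Gamma_A(\eta,\Sigma)\quad\text{for all }\eta,\ \Sigma\succ0,\ \delta\in\mathbb R^S. \tag{6}$$

By continuity, (6) extends to $\Sigma=XX^\top$ for every $d\times|A|$ matrix $X$. This gives

$$\det(J_A(\eta+\delta)X)^2=\det(J_A(\eta)X)^2.$$

Suppose that $J_A(\eta)z=0$ but $J_A(\eta+\delta)z\ne0$. Since $J_A(\eta+\delta)$ has full row rank, we can choose $X$ with first column $z$ so that the left side is nonzero. The right side is zero, a contradiction. Hence $\ker J_A(\eta)\subseteq\ker J_A(\eta+\delta)$.

For $j\notin A$, the vector $J(\eta)^{-1}\mathbf e_j$ lies in $\ker J_A(\eta)$. Therefore

$$(\partial_jT_A)(F(\eta))=J_A(\eta+\delta)J(\eta)^{-1}\mathbf e_j=0,$$

and $A$ is closed.

For each $A$ that is not closed, we can thus choose $\delta^A\in\mathbb R^S$ such that the analytic function $(m,\Sigma)\mapsto\Gamma_A(m+\delta^A,\Sigma)-\Gamma_A(m,\Sigma)$ is not identically zero. Let $\mathcal Z$ be the union of the zero sets of these functions.

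For $(m,\Sigma)\notin\mathcal Z$ and $A$ not closed, the function $\delta\mapsto\Gamma_A(m+\delta,\Sigma)$ is analytic and nonconstant on $\mathbb R^S$. For almost every $\delta$, it avoids the countably many values $c_A(a)$. By Lemma 6, every nonempty initial segment of every topological order $\sigma$ of a compatible DAG is then closed.

So $T_i$ depends only on $x_i$ and its predecessors in $\sigma$. Also, $T_i(x)-x_i$ does not depend on $x_i$. Hence $T$ is unit-triangular for $\sigma$, and Lemma 3(b) gives $T'=T$ on $\mathbb R^d$. Part 2 follows from Lemma 5 and the compatibility of $G$. ∎

### A.4 Proofs for Section 4.4

*Proof of Theorem 4.* We combine the concentration argument used for KRD with a covering argument. The feature map $\varphi$ of the kernel has norm one and is $1/\lambda$-Lipschitz. Let $\mu_e(\theta)$ and $\widehat\mu_e(\theta)$ be the population and sample means of $\varphi(H'(x)+(1-e)\delta')$ in regime $e$. Then $D=\|\mu_0-\mu_1\|$ and $\widehat D=\|\widehat\mu_0-\widehat\mu_1\|$.

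For fixed $\theta$, the quantity $\|\widehat\mu_e-\mu_e\|$ has expectation at most $n_e^{-1/2}$. Replacing one observation changes it by at most $2/n_e$. By McDiarmid's inequality, it exceeds $(1+\sqrt{2L})/\sqrt{n_e}$ with probability at most $\exp(-L)$.

Moving $\theta$ by at most $\varepsilon$ changes the feature at $x$ by at most $h(x)=\min\{2,\varepsilon w(x)/\lambda\}$. The population mean of $h$ is at most $\varepsilon M/\lambda$. By Hoeffding's inequality, its sample mean exceeds $\varepsilon M/\lambda+\sqrt{2L/n_e}$ with probability at most $\exp(-L)$.

Take a union bound over the $N_\varepsilon$ net points and $h$, in both regimes. With probability at least $1-\gamma$,

$$\sup_\theta\|\widehat\mu_e(\theta)-\mu_e(\theta)\|\le\frac{2\varepsilon M}\lambda+\frac{1+2\sqrt{2L}}{\sqrt{n_e}}\qquad(e=0,1).$$

Hence $\sup_\theta|\widehat D-D|\le E$. The true pair has $D=0$, so every DAG containing $G$ has $\widehat\tau\le E$. In particular, $\widehat G\subseteq G$. If $\tau_*>2E$, every other DAG has $\widehat\tau>E$, so $\widehat G=G$.

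Finally, $D$ is $2M/\lambda$-Lipschitz, and the pairs respecting a given $G'$ form a compact set. If $\tau(G')=0$, some such pair therefore has $D=0$. The Gaussian kernel is characteristic, so this pair extends to a compatible model. For almost every $\delta$, Theorem 2 then gives $G'\supseteq G$. There are finitely many DAGs, so $\tau_*>0$. ∎

### A.5 Proofs for Section 4.5

*Proof of Corollary 1.* Apply Lemma 6 with $A=\{2\}$. Since $m$ is the only peak, $\Gamma_A(m+\delta,\Sigma)=\Gamma_A(m,\Sigma)$. Here

$$\Gamma_A(\eta,\Sigma)=\Sigma_{11}\beta(\eta_1)^2+2\Sigma_{12}\beta(\eta_1)+\Sigma_{22}.$$

With $\beta_0=\beta(m_1)$ and $\beta_1=\beta(m_1+\delta_1)$, the equality factors as

$$(\beta_1-\beta_0)\big(\Sigma_{11}(\beta_1+\beta_0)+2\Sigma_{12}\big)=0.$$

If $f_2$ is strictly convex or strictly concave, then $\beta$ is injective. The first factor then vanishes only at $\delta_1=0$, and the second vanishes for at most one value of $\delta_1$. ∎
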